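# Sharp Limits of Robust Tensor Recovery with Fused Low-rankness and Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tensor correlated total variation (t-CTV) of Wang, Peng, Qin, Wang and Meng encodes low-rankness (**L**) and smoothness (**S**) in one regularizer. Its robust PCA guarantee assumes randomly located errors and has the same form as the guarantee for the tensor nuclear norm, so it does not show what smoothness contributes. We determine this contribution, up to constants, for adversarial errors that fill a fixed fraction $\rho<1/4$ of the rows and columns of every $h\times h$ window. Consider incoherent tensors with $\ell$ face slices, t-SVD rank $R$ and roughness $\omega$. Additive **L**+**S** models fail under every tuning once $R\ell$ exceeds a constant. The t-CTV model is exact up to $R\ell\asymp(h\omega)^{-2}$ and no further. A convex variant based on the mixed difference is exact up to $R\ell\asymp(h\omega)^{-4}$. No regularizer, convex or not, goes beyond this with an $L_1$ loss, although the tensor remains identifiable. For the smoothest $N\times N$ images, the three rank limits are $O(1)$, $\Theta(N^{2/3})$ and $\Theta(N^{4/5})$. The $N^{2/3}$ limit of t-CTV holds for every individual image.

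## 1 Introduction

Color images, hyperspectral cubes and videos are tensors, and their entries are often damaged by gross errors. *Tensor robust principal component analysis* (TRPCA) seeks the clean tensor $\mathcal T_0$ from $\mathcal M=\mathcal T_0+\mathcal E_0$, where $\mathcal E_0$ is sparse. The usual approach is to solve

$$\min_{\mathcal T,\mathcal E}\ \mathfrak R(\mathcal T)+\lambda\|\mathcal E\|_1\quad\text{s.t.}\quad \mathcal M=\mathcal T+\mathcal E, \tag{1}$$

where $\lambda>0$ and the regularizer $\mathfrak R$ expresses prior knowledge.

The **L** prior is commonly expressed by the *tensor nuclear norm* (TNN), and the **S** prior by *total variation* (TV). The additive **L**+**S** models take

$$\mathfrak R(\mathcal T)=a\|\mathcal T\|_\circledast+\alpha\|\mathcal T\|_{\rm TV},\qquad a,\alpha\ge0. \tag{2}$$

Wang et al. [1] instead apply the TNN to the gradient tensors. Their regularizer, t-CTV, clearly outperforms (2) in experiments. Yet their TRPCA guarantee [1, Theorem 6] requires a uniformly random error support, and its bounds do not improve as the tensor becomes smoother.

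We ask how far this guarantee extends when the randomness is removed, and how much a better regularizer could add. Our contributions are the following.

1. We prove that t-CTV exactly corrects adversarial errors of any local density below $1/4$ on sufficiently smooth tensors, up to ranks polynomial in the dimension. The models (2) already fail at constant rank on the same class.

2. We prove a matching lower bound. One fixed error tensor defeats t-CTV, for every $\lambda$, on every tensor whose average rank exceeds a constant multiple of $(N^2/\ell)^{1/3}$.

3. We show that replacing the two spatial gradients by their composition squares the gain from smoothness.

4. We construct two instances that no regularizer can both recover beyond this improved limit. The improvement is therefore the best possible within model (1).

Section 2 discusses earlier work. Sections 3 and 4 introduce the algebra and the regularizers, Section 5 states the results, and Section 6 concludes. The proofs are in Appendices A–D.

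## 2 Related Works

### 2.1 Robust low-rank recovery

Nuclear norm programs correct a constant fraction of randomly located errors in matrices [2] and tensors [3]. For deterministic supports, the classical matrix guarantees allow a fraction of order $1/(\mu R)$ in each row and column, where $\mu$ is the incoherence [4], [5]. Deterministic t-SVD guarantees appear in [6], [7], and their tolerated density also decreases with the rank. These results assume neither smoothness nor sparsity within windows. We use both assumptions to keep the density constant as the rank grows.

### 2.2 Recovery with low-rankness and smoothness

Correlated total variation was introduced for matrices in [8] and for tensors in [1]. Peng et al. [9] allow general convolution filters inside the nuclear norm. They find experimentally that higher-order filters work better, and note that their bounds do not improve on those of the nuclear norm. Our mixed-difference regularizer is a tensor version of one member of that family. The robust guarantees in [1], [8], [9], and the recent one for convolutional liftings [10], all assume random supports. Nonconvex variants such as [11] have also been proposed, which motivates a lower bound for arbitrary regularizers.

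Following Oymak et al. [12], Theorem 5 of [1] compares estimates of the sample sizes *necessary* for completion. Such a comparison does not show that t-CTV succeeds where (2) fails. We know of no earlier separation of this kind for TRPCA.

Two older ideas enter our proofs. Donoho and Logan [13] used the local density of errors to prove exact $L_1$ recovery of band-limited signals. Terbeck and Davies [14] characterized the outlier patterns that the $L_1$ fit corrects in an additive two-way table. Our Lemma 1 is a quantitative statement of their type, and we do not claim it as new. Both works concern a known linear space of signals. Our tensors fill open subsets of the rank-$R$ variety.

## 3 High-order t-SVD Framework

We consider real tensors of size $N\times N\times n_3\times\cdots\times n_d$ and put $\ell=n_3\cdots n_d$. Matrices are the case $\ell=1$. Entries are written $\mathcal X(i,j,t)$, with $i,j\in\mathbb Z_N$ and $t$ a multi-index. The matrices $\mathcal X(:,:,t)$ are the *face slices*. The norms $\|\cdot\|_1$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ are entrywise, and $\mathcal X_\Omega$ is the restriction of $\mathcal X$ to an index set $\Omega$.

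We use the t-SVD with the discrete Fourier transform [15], the default in [1]. The unnormalized transform in $t$ gives the *Fourier slices* $\hat X_\zeta$. We often omit $\zeta$. The t-SVD rank is $\max_\zeta\operatorname{rank}\hat X_\zeta$, and

$$\|\mathcal X\|_\circledast=\frac1\ell\sum_\zeta\|\hat X_\zeta\|_*,\qquad \|\mathcal X\|=\max_\zeta\|\hat X_\zeta\|,\qquad \|\mathcal X\|_F^2=\frac1\ell\sum_\zeta\|\hat X_\zeta\|_F^2.$$

Here $\|\cdot\|$ is the spectral norm of a matrix or the Euclidean norm of a vector. Consequently,

$$\|\mathcal X\|_1\le N\sqrt\ell\,\|\mathcal X\|_F\le N\ell\,\|\mathcal X\|_\circledast. \tag{3}$$

Given compact SVDs $\hat G=U\Sigma V^*$, let $\operatorname{sgn}\mathcal G$ be the tensor with Fourier slices $UV^*$, and put

$$g(\mathcal G;\mathcal K)=\frac1\ell\sum_\zeta\|(I-UU^*)\hat K(I-VV^*)\|_*.$$

These slicewise operations preserve conjugate symmetry, so they produce real tensors. The subdifferential formula for the nuclear norm [16] gives

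$$\|\mathcal G+\eta\mathcal K\|_\circledast=\|\mathcal G\|_\circledast+\eta\langle\operatorname{sgn}\mathcal G,\mathcal K\rangle+\eta\,g(\mathcal G;\mathcal K)+o(\eta),\qquad\eta\downarrow0. \tag{4}$$

By convexity, the remainder is nonnegative for every $\eta\ge0$.

## 4 Correlated Total Variation and Roughness

Let $(Dx)(i)=x(i+1)-x(i)$ be the circulant difference, and let $\nabla_k$ apply it along mode $k$. Thus $\nabla_1$ maps $\hat X$ to $D\hat X$, and $\nabla_2$ maps it to $\hat XD^{\mathsf T}$. For $k\ge3$, $\nabla_k$ multiplies each Fourier slice by a scalar. Put $\nabla_{12}=\nabla_1\nabla_2$.

For a set $\Gamma$ of $\gamma$ modes, $\|\mathcal T\|_{\rm TV}$ denotes either of the two forms used in [1], namely $\sum_{k\in\Gamma}\|\nabla_k\mathcal T\|_1$ or $\sum_{k\in\Gamma}\|\nabla_k\mathcal T\|_F$.

**Definition 1 (t-CTV [1] and mixed CTV).**

$$\|\mathcal T\|_{\text{t-CTV}}=\frac1\gamma\sum_{k\in\Gamma}\|\nabla_k\mathcal T\|_\circledast,\qquad \|\mathcal T\|_{\text{m-CTV}}=\|\nabla_{12}\mathcal T\|_\circledast.$$

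Unless stated otherwise, $\Gamma=\{1,2\}$.

**Definition 2 (roughness).** For $k\in\{1,2,12\}$, put

$$\mathcal Y_k=\nabla_k^{\mathsf T}\operatorname{sgn}(\nabla_k\mathcal T).$$

The tensor $\mathcal T$ has *roughness at most $\omega$* if

$$\|\mathcal Y_1\|\le\omega,\qquad\|\mathcal Y_2\|\le\omega. \tag{5}$$

**Remark 1.** Condition (5) says that $\|D^{\mathsf T}Du\|\le\omega\|Du\|$ for every $u$ in the column or row space of a Fourier slice. Thus $\omega$ is an effective spatial frequency, and $\omega=2$ is always valid. A Fourier slice of rank $R$ forces $\omega\ge2(R-1)/N$, by (13) below. The smoothest tensors of rank $R$ therefore correspond to $\omega\asymp R/N$.

## 5 Tensor Recovery under Adversarial Errors

### 5.1 Models

Let $h$ divide $N$, let $1\le s<h$ be an integer, and put $\rho=s/h$. Tile every face slice by aligned $h\times h$ *windows*.

**Definition 3 (local sparsity).** A tensor is *$(\rho,h)$-sparse* if every row and every column of every window contains at most $\rho h$ nonzero entries.

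Subject to this constraint, the support, signs and magnitudes of $\mathcal E_0$ may all depend on $\mathcal T_0$. For example, $h=5$ and $s=1$ let an adversary change 20% of the entries. By Hoeffding's inequality, the definition also covers random supports of fixed density below $\rho$, with high probability, once $h$ is a large multiple of $\log(N\ell)$.

We say that $(\mathcal T_0,\mathcal E_0)$ *solves* (1) if it is a minimizer for $\mathcal M=\mathcal T_0+\mathcal E_0$, not necessarily the only one.

### 5.2 Incoherence Conditions

**Definition 4.** For $R,\mu\ge1$, the class $\mathfrak C(R,\mu,\omega)$ consists of the tensors of t-SVD rank at most $R$ that satisfy (5) and

$$\|\mathcal Y_1\|_\infty,\ \|\mathcal Y_2\|_\infty\le\omega\sqrt{\frac{\mu R}{N^2\ell}},\qquad \|\mathcal Y_{12}\|_\infty\le\omega^2\sqrt{\frac{\mu R}{N^2\ell}}. \tag{6}$$

The rank bound and (5) already give these inequalities for the root mean square entries, with $\mu=1$. So (6) only asks that the entries be spread out. It is the analogue for $\mathcal Y_k$ of the joint gradient incoherence condition of [1], whose parameter is $\mu\ell$ in our normalization.

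### 5.3 Main Results

We begin with the recovery guarantees. They also allow an arbitrary dense perturbation $\mathcal N$.

**Theorem 1.** *Let $\rho<1/4$ and $\delta=1-4\rho$. Let $\mathcal M=\mathcal T_0+\mathcal E_0+\mathcal N$, where $\mathcal T_0\in\mathfrak C(R,\mu,\omega)$ and $\mathcal E_0$ is $(\rho,h)$-sparse. Assume one of the following:*

*(a) $\mathfrak R$ is t-CTV, $\ \lambda=\dfrac1{6hN\ell}$, and $\ \mu R\ell\le\left(\dfrac{\delta}{32h\omega}\right)^2$;*

*(b) $\mathfrak R$ is m-CTV, $\ \lambda=\dfrac1{2h^2N\ell}$, and $\ \mu R\ell\le\left(\dfrac{\delta}{32h\omega}\right)^4$.*

*Then every minimizer $\mathcal T^\star$ of (1) satisfies*

$$\|\mathcal T^\star-\mathcal T_0\|_1\le\frac8\delta\|\mathcal N\|_1.$$

*In particular, if $\mathcal N=0$, then $(\mathcal T_0,\mathcal E_0)$ is the unique solution.*

The parameter $\lambda$ does not depend on $R$, $\mu$, $\omega$ or $\rho$. The next result limits t-CTV on every tensor, with no incoherence or smoothness assumption.

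**Theorem 2.** *There is a $(\rho,h)$-sparse tensor $\mathcal E_0$ with the following property. Let $\mathfrak R$ be t-CTV with any $\Gamma\supseteq\{1,2\}$, and let $\nabla_1\mathcal T_0\ne0$. If $(\mathcal T_0,\mathcal E_0)$ solves (1), then*

$$\frac{\|\mathcal Y_1\|_F^2}{\|\mathcal Y_1\|_1}\le\gamma\lambda\le\frac{18}{\rho^2hN\ell}. \tag{7}$$

*Consequently, the average rank $\bar R$ of the Fourier slices of $\nabla_1\mathcal T_0$ satisfies*

$$\bar R\le7\left(\frac{N}{\rho^2h\sqrt\ell}\right)^{2/3}. \tag{8}$$

*If moreover $\nabla_1\mathcal T_0$ is supported on $K$ values of $i$, no two of them cyclically adjacent, then $K\ge\rho^4h^2N\bar R\ell/324$.*

**Remark 2.** The last statement shows that gradient sparsity cannot replace (5). Since $\bar R\ell\ge1$, a piecewise constant tensor with $o(N)$ isolated jumps along mode 1 is not recovered from this error at fixed density. Also, by (7), the parameter $\lambda=1/\sqrt{N\ell}$ recommended in [1] for random errors fails on this error once $N\ell>81/(\rho^4h^2)$.

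We now give the lower bounds within the class of Theorem 1.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $N,R,h$ be powers of two, and let $CR/N\le\omega\le1/h$. Then $\mathfrak C(R,1,\omega)$ contains a nonempty relatively open set of tensors whose Fourier slices all have rank $R$. Call $(\mathcal T_0,\mathcal E_0)$ an instance if $\mathcal T_0\in\mathfrak C(R,1,\omega)$ and $\mathcal E_0$ is $(\rho,h)$-sparse.*

*(a) Fix either form of TV. If $R\ell\ge4\rho^{-2}$, some instance does not solve (1) with regularizer (2) for any $a,\alpha,\lambda$.*

*(b) If $R\ell\ge C\rho^{-4}(h\omega)^{-2}$, some instance does not solve (1) with t-CTV for any $\lambda$ and any $\Gamma\supseteq\{1,2\}$.*

*(c) If $R\ell\ge C\rho^{-6}(h\omega)^{-4}$, there are two instances such that, for **every** real-valued function $\mathfrak R$, one of them does not solve (1) for any $\lambda$.*

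The obstruction in (c) comes from the $L_1$ loss. The data still determine the tensor, as the following proposition shows.

**Proposition 1.** *(a) Let $\rho<1/4$ and $h\omega\le\frac12\sqrt{1-4\rho}$. Then any $\mathcal M$ has at most one decomposition into a tensor of roughness at most $\omega$ and a $(\rho,h)$-sparse tensor.*

*(b) Let $\rho\ge1/4$ in the setting of Theorem 3. Then two distinct instances have the same sum.*

For fixed $\rho<1/4$, these results give the following limits for recovering all instances in the setting of Theorem 3. The last column takes $\omega=CR/N$, with $h$ and $\ell$ fixed.

| Model | Limit on $R\ell$ | Limit on $R$ |
|---|---|---|
| **L**, **S** or **L**+**S**, any tuning | $O(1)$ | $O(1)$ |
| t-CTV | $\Theta((h\omega)^{-2})$ | $\Theta(N^{2/3})$ |
| Best regularizer in (1), attained by m-CTV | $\Theta((h\omega)^{-4})$ | $\Theta(N^{4/5})$ |
| Unrestricted decoding, $h\omega$ small | none | $\Theta(N)$ |

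For $N\times N\times N$ tensors, the two middle limits on $R$ become $\Theta(N^{1/3})$ and $\Theta(N^{3/5})$.

**Remark 3.** Theorem 1 rests on two facts. Within a window, perturbations that preserve the rank of a smooth tensor are nearly of the form $x_i-y_j$, and the $L_1$ loss controls these. The regularizer only has to control the remainder, which oscillates along both spatial modes. Theorem 3(c) exploits the point where the first fact breaks down: a vector can be smooth in the Euclidean sense while a faint, widely spread oscillation carries most of its $L_1$ mass.

## 6 Conclusion

Under locally sparse adversarial errors, fusing low-rankness and smoothness is polynomially stronger than adding the two regularizers. The gain of t-CTV can be squared by a convex modification, and no choice of regularizer improves it further on the whole class. The bounds match in $R$, $\ell$, $h$ and $\omega$ at each fixed density below $1/4$. We have not matched their dependence on $\rho$, and our recovery guarantees use smoothness along the two spatial modes only.

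## Appendix A: Proof of Theorem 1

### A.1 The loss within a window

**Lemma 1.** *Let $\Omega$ have at most $\rho h$ cells in each row and column of an $h\times h$ array. If $X_{ij}=x_i-y_j$ with $x,y$ real, then $\|X_\Omega\|_1\le2\rho\|X\|_1$.*

*Proof.* Since $|x_i-y_j|=\int|1_{x_i>z}-1_{y_j>z}|\,dz$, we may assume that $x$ and $y$ are 0–1 vectors. Let $\bar x,\bar y$ be their means. Complementing both if necessary, assume $\bar x+\bar y\le1$.

Every nonzero entry lies in a row with $x_i=1$ or a column with $y_j=1$. Hence $\|X_\Omega\|_1\le\rho h^2(\bar x+\bar y)$. On the other hand,

$$\|X\|_1=h^2(\bar x+\bar y-2\bar x\bar y)\ge\tfrac12h^2(\bar x+\bar y).\qquad\blacksquare$$

Let $\Pi$ be the orthogonal projector on $\mathbb R^N$ that subtracts the mean on each aligned interval of length $h$. Let $\Pi_1,\Pi_2$ apply it along modes 1 and 2. With $\Omega=\operatorname{supp}\mathcal E_0$, put

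$$\phi(\mathcal H)=\|\mathcal H_{\Omega^c}\|_1-\|\mathcal H_\Omega\|_1.$$

The tensor $\mathcal X=\mathcal H-\Pi_1\Pi_2\mathcal H$ has the form $x_i-y_j$ on each window. Lemma 1 gives $\phi(\mathcal X)\ge\delta\|\mathcal X\|_1$. Since $\phi$ is 1-Lipschitz for $\|\cdot\|_1$,

$$\phi(\mathcal H)\ge\delta\|\mathcal H\|_1-2\|\Pi_1\Pi_2\mathcal H\|_1. \tag{9}$$

We next factor $\Pi$ through $D$. Write $\|\cdot\|_{1\to1}$ for the operator norm induced by $\|\cdot\|_1$. Let $\chi_k$ be the indicator of the indices after $k$ in the same interval, and let $J$ have columns $\Pi\chi_k$. The vector $x-\sum_k(Dx)(k)\chi_k$ is constant on each interval, so $\Pi=JD$.

If $\chi_k$ has $z$ ones, then $\|\Pi\chi_k\|_1=2z(h-z)/h$ and $\|\Pi\chi_k\|^2=z(h-z)/h$. Since $J$ is block diagonal with $h\times h$ blocks,

$$\|J\|_{1\to1}\le h/2,\qquad\|J\|\le h/2,\qquad\|\Pi\|_{1\to1}\le2.$$

### A.2 A filter that annihilates the clean tensor

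In each Fourier slice, let $P$ project onto the column space of $D\hat T_0$, and let $Q$ project onto the row space of $\hat T_0D^{\mathsf T}$. Then

$$D^{\mathsf T}PD=\hat Y_1\hat Y_1^*,\qquad D^{\mathsf T}QD=\hat Y_2^*\hat Y_2.$$

In particular, $\|PD\|,\|D^{\mathsf T}Q\|\le\omega$. Put $\beta=\omega^2\sqrt{\mu R\ell}$. Either hypothesis of Theorem 1 implies $h\omega\le1$ and $h^2\beta\le(\delta/32)^2$.

Let $Z=D+I$ be the cyclic shift, and define

$$q=\lceil64h/\delta\rceil,\qquad F=\frac1q\sum_{k=0}^{q-1}Z^{-k},\qquad B=J(I-F).$$

Then $\|B\|\le h$ and $\|BD\|=\|\Pi(I-F)\|\le2$. Define two operators by their action on Fourier slices:

$$\Phi_1:\hat H\mapsto B(I-P)D\hat H,\qquad\Phi_2:\hat H\mapsto\hat HD^{\mathsf T}(I-Q)B^{\mathsf T}.$$

**Lemma 2.** *For $k=1,2$, we have $\|\Pi_k-\Phi_k\|_{1\to1}\le\delta/32$.*

*Proof.* By symmetry, take $k=1$. Consider the operator $\hat H\mapsto D^{\mathsf T}PD\hat H$. The image of the unit tensor at $(i,j,t)$ is supported on the $N\ell$ entries with second index $j$. By (5) and (6), its squared Frobenius norm is

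$$\frac1\ell\sum_\zeta\|\hat Y_1\hat Y_1^*e_i\|^2\le\omega^2\sum_{j',t'}\mathcal Y_1(i,j',t')^2\le\frac{\omega^4\mu R}{N}.$$

By Cauchy–Schwarz, this operator has $1\to1$ norm at most $\beta$.

Telescoping gives $\|FD\|_{1\to1}\le2/q$. Since $D^{\mathsf T}=Z^{-1}-I$, it also gives $I-F=J'D^{\mathsf T}$, where

$$J'=-\frac1q\sum_{k=0}^{q-1}\sum_{k'=0}^{k-1}Z^{-k'},\qquad\|J'\|_{1\to1}\le\frac{q-1}2.$$

Now $\Pi-B(I-P)D=JFD+JJ'D^{\mathsf T}PD$. Therefore

$$\|\Pi_1-\Phi_1\|_{1\to1}\le\frac hq+\frac{h(q-1)\beta}4\le\frac\delta{64}+\frac{16h^2\beta}\delta\le\frac\delta{32}.\qquad\blacksquare$$

It follows that $\|\Pi_1\Pi_2-\Phi_1\Phi_2\|_{1\to1}\le5\delta/32$. Combining this with (9) and (3) yields

$$\phi(\mathcal H)\ge\frac\delta2\|\mathcal H\|_1-2N\ell\,\|\Phi_1\Phi_2\mathcal H\|_\circledast. \tag{10}$$

### A.3 Completion of the proof

Fix $\mathcal H$ and write $g_k=g(\nabla_k\mathcal T_0;\nabla_k\mathcal H)$.

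*Case (a).* Let $D\hat T_0=U\Sigma V^*$ be a compact SVD, and put $W=D^{\mathsf T}(I-Q)B^{\mathsf T}$. We have $\hat T_0W=0$, and hence $V^*W=0$. The Fourier slices of $\Phi_1\Phi_2\mathcal H$ are therefore

$$B\,\big[(I-UU^*)D\hat H(I-VV^*)\big]\,W.$$

Also $\|W\|\le\|BD\|+h\omega\le3$. Thus $\|\Phi_1\Phi_2\mathcal H\|_\circledast\le3hg_1$, and by symmetry the same holds with $g_2$. Put $\bar g=(g_1+g_2)/2$ and $\mathcal Y=(\mathcal Y_1+\mathcal Y_2)/2$.

*Case (b).* The column space of $D\hat T_0D^{\mathsf T}$ lies in that of $D\hat T_0$, and its row space lies in that of $\hat T_0D^{\mathsf T}$. Hence $\|\Phi_1\Phi_2\mathcal H\|_\circledast\le h^2g_{12}$. Put $\bar g=g_{12}$ and $\mathcal Y=\mathcal Y_{12}$.

In both cases, (10) and the choice of $\lambda$ give

$$\bar g+\lambda\phi(\mathcal H)\ge\tfrac12\lambda\delta\|\mathcal H\|_1.$$

Moreover, (6) and the hypothesis on $\mu R\ell$ give $\|\mathcal Y\|_\infty\le\lambda\delta/4$.

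Take $\mathcal H=\mathcal T^\star-\mathcal T_0$. By optimality, (4) and the triangle inequality,

$$0\ge\langle\mathcal Y,\mathcal H\rangle+\bar g+\lambda\phi(\mathcal H)-2\lambda\|\mathcal N\|_1\ge\tfrac14\lambda\delta\|\mathcal H\|_1-2\lambda\|\mathcal N\|_1.$$

This proves the theorem. ∎

## Appendix B: Proof of Theorem 2

If $(\mathcal T_0,\mathcal E_0)$ solves (1), then for every $\mathcal H$,

$$\mathfrak R(\mathcal T_0+\mathcal H)-\mathfrak R(\mathcal T_0)\ge\lambda\big(\|\mathcal E_0\|_1-\|\mathcal E_0-\mathcal H\|_1\big)\ge-\lambda\|\mathcal H\|_1. \tag{11}$$

**The upper bound on $\lambda$.** Let $w$ be the $h$-periodic vector with

$$w(i)=\sin^2\frac{\pi i}{s+1}\quad(0\le i\le s),\qquad w(i)=0\quad(s<i<h).$$

It has $s$ nonzero entries per period, and

$$\|w\|^2\le\|w\|_1=\frac{N(s+1)}{2h},\qquad\|Dw\|^2\le\frac{\pi^2N}{h(s+1)}.$$

Let every face slice of $\mathcal E_0$ equal $ww^{\mathsf T}$. This tensor is $(\rho,h)$-sparse, and its gradients along modes $k\ge3$ vanish. Thus

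$$\gamma\|\mathcal E_0\|_{\text{t-CTV}}=2\|Dw\|\|w\|\le\frac{\sqrt2\pi N}h,\qquad\|\mathcal E_0\|_1\ge\frac{\rho^2N^2\ell}4.$$

Taking $\mathcal H=\mathcal E_0$ in (11) gives $\lambda\|\mathcal E_0\|_1\le\|\mathcal E_0\|_{\text{t-CTV}}$. Since $4\sqrt2\pi<18$, the right inequality in (7) follows.

**The lower bound on $\lambda$.** Take $\mathcal H=-\eta\mathcal Y_1$. If $D\hat T_0=U\Sigma V^*$, then

$$\hat Y_1=D^{\mathsf T}UV^*=A\hat T_0,\qquad A=D^{\mathsf T}U\Sigma^{-1}U^*D\succeq0.$$

For small $\eta>0$, the perturbation therefore multiplies each Fourier slice on the left by a contraction $I-\eta A$. This commutes with $\nabla_k$ for $k\ne1$, so those terms of t-CTV do not increase.

For $k=1$, we have $D\hat Y_1(I-VV^*)=0$. By (4), $\|\nabla_1\mathcal T_0\|_\circledast$ changes by $-\eta\|\mathcal Y_1\|_F^2+o(\eta)$. Now (11) gives the left inequality in (7). Here $\mathcal Y_1\ne0$, because $\langle\mathcal Y_1,\mathcal T_0\rangle=\|\nabla_1\mathcal T_0\|_\circledast>0$.

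**The consequences.** By (3) and (7),

$$\sqrt\ell\,\|\mathcal Y_1\|_F\le\frac{18}{\rho^2h}. \tag{12}$$

The columns of $U$ are orthogonal to the constant vector. On the orthogonal complement of that vector, the $k$-th smallest eigenvalue of $DD^{\mathsf T}$ is

$$4\sin^2\frac{\pi\lceil k/2\rceil}N\ge\frac{4k^2}{N^2}. \tag{13}$$

If $U$ has $r$ columns, then $\|D^{\mathsf T}U\|_F^2$ is at least the sum of the first $r$ eigenvalues, and hence at least $4r^3/(3N^2)$. Jensen's inequality gives $\|\mathcal Y_1\|_F^2\ge4\bar R^3/(3N^2)$. With (12), this gives $\bar R^3\le243N^2/(\rho^4h^2\ell)$, which implies (8).

Finally, suppose that every $U$ is supported on the same $K$ nonadjacent rows. Then $\|\mathcal Y_1\|_F^2=2\bar R$, and $\mathcal Y_1$ has at most $2KN\ell$ nonzero entries. The left side of (7) is thus at least $\sqrt{\bar R/(KN\ell)}$, which gives the bound on $K$. ∎

## Appendix C: Proof of Theorem 3

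### C.1 The construction

Let $n$ be a power of two with $4h\le n\le N/R$, to be chosen below. Put $m=N/R$ and $\Lambda=D^{\mathsf T}D$.

**Tubes.** Spencer's theorem [17] states that for any real $M\times M$ matrix $A$ with entries in $[-1,1]$, some $x\in\{\pm1\}^M$ satisfies $\|Ax\|_\infty\le6\sqrt M$.

Consider signs with $c_\zeta=c_{-\zeta}$, and let $c^\vee$ be their inverse Fourier transform. Each $c^\vee(t)$ is a real linear form in the free signs, with coefficients at most $2/\ell$ in absolute value. We apply Spencer's theorem twice with $M=2\ell$, padding by zeros. First choose $c$, and then choose signs $\sigma_\zeta=\sigma_{-\zeta}$, so that

$$\|c^\vee\|_\infty,\ \|\sigma^\vee\|_\infty,\ \|(c\sigma)^\vee\|_\infty\le17/\sqrt\ell. \tag{14}$$

Since $\|\sigma^\vee\|=1$, this also gives $\|\sigma^\vee\|_1\ge\sqrt\ell/17$.

**Spatial vectors.** For $1\le p\le R$, let $b_p(i)=\sin^2(\pi i/n)$ on the block $(p-1)m\le i<pm$, and let $b_p$ vanish elsewhere. With $w$ from Appendix B, put

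$$\psi(i)=(-1)^{\lfloor i/h\rfloor}w(i),\qquad\epsilon=\frac{(s+1)^2}{n^2\sqrt R}.$$

The vectors $b_1,\dots,b_R,\psi$ are pairwise orthogonal, and so are their images under $D$. Indeed, $b_p$ and $Db_p$ are supported on the $p$-th block, where they have frequencies in $\{0,\pm1/n\}$. The frequencies of $\psi$ and $D\psi$ are odd multiples of $1/(2h)$. These two sets are disjoint, and each block contains whole periods of both.

Direct summation gives

$$\|b_p\|_1=\frac m2,\qquad\|b_p\|^2=\frac{3m}8,\qquad\|Db_p\|^2=\frac m2\sin^2\frac\pi n\ge\frac m{n^2},\qquad\|\epsilon\psi\|^2\le\frac m{256}.$$

The vectors $b_p$ and $\psi$ sample functions whose derivatives are Lipschitz, with constants $2\pi^2/n^2$ and $2\pi^2/(s+1)^2$. Hence

$$\|\Lambda b_p\|_\infty\le\frac{20}{n^2},\qquad\|\epsilon\Lambda\psi\|_\infty\le\frac{20}{n^2\sqrt R}. \tag{15}$$

Each $\Lambda b_p$ has at most $m+1$ nonzero entries, and each index lies in at most two of these supports.

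Let $O$ be an $R\times R$ Hadamard matrix with entries $\pm1$, and put $v_p=\sum_{p'}O_{pp'}b_{p'}$. The $v_p$ are pairwise orthogonal, as are the $Dv_p$, and

$$\|v_p\|^2=\frac{3N}8,\qquad\|Dv_p\|^2\ge\frac N{n^2},\qquad\|v_p\|_\infty\le1,\qquad\|\Lambda v_p\|_\infty\le\frac{40}{n^2}.$$

**The tensor.** Define a real tensor $\mathcal T$ by

$$\hat T_\zeta=c_\zeta\sum_{p=1}^Ru_pv_p^{\mathsf T},\qquad u_1=b_1+\epsilon\sigma_\zeta\psi,\qquad u_p=b_p\quad(p\ge2). \tag{16}$$

By orthogonality, $\|u_p\|$ and $\|Du_p\|$ do not depend on $\zeta$. They satisfy $3m/8\le\|u_p\|^2\le m$ and $\|Du_p\|^2\ge m/n^2$.

**Lemma 3.** *There is an absolute constant $C_1>60$ such that, if $\omega\ge C_1/n$, every tensor of t-SVD rank at most $R$ sufficiently close to $\mathcal T$ belongs to $\mathfrak C(R,1,\omega)$.*

*Proof.* After normalization, (16) is an SVD of rank $R$. It remains one when $D$ is applied to the $u_p$, the $v_p$, or both.

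Let $u=\sum_px_pu_p$. By (15),

$$\|\Lambda u\|\le\frac{20}{n^2}\left(\sqrt{2(m+1)}+\sqrt m\right)\|x\|\le\frac{60\sqrt m}{n^2}\|x\|\le\frac{60}n\|Du\|.$$

The same holds on the row space, which is spanned by the $b_p$. Thus $\|\mathcal Y_1\|,\|\mathcal Y_2\|\le60/n$.

The explicit SVD also gives

$$\mathcal Y_1(i,j,t)=c^\vee(t)\sum_p\frac{\Lambda b_p(i)}{\|Du_p\|}\frac{v_p(j)}{\|v_p\|}+(c\sigma)^\vee(t)\frac{\epsilon\Lambda\psi(i)}{\|Du_1\|}\frac{v_1(j)}{\|v_1\|}.$$

At most three terms are nonzero at any entry. By (14) and (15), each is

$$O\big(\ell^{-1/2}\cdot n^{-1}m^{-1/2}\cdot N^{-1/2}\big)=O\big(n^{-1}\sqrt{R/(N^2\ell)}\big).$$

For $\mathcal Y_{12}$, the right factors become $\Lambda v_p(j)/\|Dv_p\|=O(n^{-1}N^{-1/2})$, which gains another factor $1/n$. For $\mathcal Y_2$, these same right factors are paired with $b_p(i)/\|u_p\|$ and $\epsilon\psi(i)/\|u_1\|$, both of which are $O(m^{-1/2})$.

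So (5) and (6) hold strictly at $\mathcal T$ when $C_1$ is large enough. For nearby tensors of t-SVD rank at most $R$, all Fourier slices of the three difference tensors still have rank exactly $R$. The map $G\mapsto G\big((G^*G)^{1/2}\big)^{+}=UV^*$ is continuous on matrices of fixed rank, so the inequalities persist. ∎

Choose $n$ to be the power of two with $C_1/\omega\le n<2C_1/\omega$. If $C\ge2C_1$, the hypotheses on $\omega$ ensure $4h\le n\le N/R$. Lemma 3 proves the first assertion of the theorem.

### C.2 Proof of (a)

All nonzero singular values in (16) have ratios below 2. Hence

$$\|\mathcal T\|_\circledast>\tfrac12\sqrt R\,\|\mathcal T\|_F. \tag{17}$$

Write $\hat T_\zeta=\hat A_\zeta\hat B_\zeta$, where $\mathcal A$ and $\mathcal B$ are real tensors with faces of sizes $N\times R$ and $R\times N$. Every gradient entry of this product, along a mode of length at least 2, is a polynomial in the entries of $\mathcal A$ and $\mathcal B$. None of these polynomials is identically zero, because every unit tensor is such a product.

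A small perturbation of the factors therefore gives $\mathcal T_0\in\mathfrak C(R,1,\omega)$ that satisfies (17) and has all these gradient entries nonzero. Both forms of TV are differentiable at $\mathcal T_0$.

Let $\chi$ be the indicator of $\operatorname{supp}w$. Let all face slices of $\mathcal E_0$ equal $\pm\chi\chi^{\mathsf T}$, with the common sign chosen so that the derivative of TV at $\mathcal T_0$ along $\mathcal E_0$ is nonpositive. Then $\|\mathcal E_0\|_1=\rho^2N^2\ell$ and $\|\mathcal E_0\|_\circledast=\rho N$.

Suppose that this instance solves (1). Taking $\mathcal H=\eta\mathcal E_0$ in (11) and letting $\eta\downarrow0$ gives $\lambda\le a/(\rho N\ell)$. In particular $a>0$. Taking $\mathcal H=-\mathcal T_0$ and using (3) and (17) gives $\lambda>a\sqrt R/(2N\sqrt\ell)$. Together these imply $R\ell<4\rho^{-2}$. ∎

### C.3 Proof of (b)

Use $\mathcal T_0=\mathcal T$ and the error of Theorem 2. By Cauchy–Schwarz, $\|\Lambda u_p\|\ge\|Du_p\|^2/\|u_p\|$. Thus, in every Fourier slice,

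$$\|\hat Y_1\|_F^2=\sum_p\frac{\|\Lambda u_p\|^2}{\|Du_p\|^2}\ge\sum_p\frac{\|Du_p\|^2}{\|u_p\|^2}\ge\frac R{n^2}.$$

If the instance solves (1), then (12) gives $R\ell<(36C_1)^2\rho^{-4}(h\omega)^{-2}$. It suffices to take $C\ge(36C_1)^2$. ∎

### C.4 Proof of (c)

For small $\eta>0$, let $\mathcal H$ have Fourier slices $\eta u_1e_0^{\mathsf T}$. It vanishes for $j\ne0$, and

$$\mathcal H(i,0,t)=\eta\big(b_1(i)1_{t=0}+\epsilon\psi(i)\sigma^\vee(t)\big).$$

Adding $\mathcal H$ does not enlarge the column space of any Fourier slice of $\mathcal T$. By Lemma 3, both $\mathcal T$ and $\mathcal T'=\mathcal T+\mathcal H$ belong to the class.

Let $\Omega=\{(i,0,t):\psi(i)\ne0\}$. Then $\mathcal H_\Omega$ is $(\rho,h)$-sparse, and

$$\kappa:=\|\mathcal H_\Omega\|_1-\|\mathcal H_{\Omega^c}\|_1\ge\eta\big(\epsilon\|\psi\|_1\|\sigma^\vee\|_1-\|b_1\|_1\big)\ge\frac{\eta m}2\left(\frac{(s+1)^3\sqrt{R\ell}}{17hn^2}-1\right).$$

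Since $s+1>\rho h$ and $n<2C_1/\omega$, the hypothesis of (c) gives $\kappa>0$ when $C\ge(68C_1^2)^2$.

Consider the instances $(\mathcal T,\mathcal H_\Omega)$ and $(\mathcal T',-\mathcal H_\Omega)$. Suppose that they solve (1) with parameters $\lambda$ and $\lambda'$. Applying (11) with perturbations $\mathcal H$ and $-\mathcal H$, respectively, gives

$$\mathfrak R(\mathcal T')-\mathfrak R(\mathcal T)\ge\lambda\kappa>0,\qquad\mathfrak R(\mathcal T)-\mathfrak R(\mathcal T')\ge\lambda'\kappa>0.$$

This is a contradiction. ∎

## Appendix D: Proof of Proposition 1

**(a)** Let $\mathcal T$ and $\mathcal T'$ be the clean parts of two decompositions. Their difference $\mathcal H$ has at most $2\rho h$ nonzero entries in each row and column of each window. Cauchy–Schwarz gives $\|(I-\Pi_k)\mathcal H\|_F^2\le2\rho\|\mathcal H\|_F^2$ for $k=1,2$. Since $\Pi_1$ and $\Pi_2$ are commuting orthogonal projectors,

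$$\|\Pi_1\Pi_2\mathcal H\|_F\ge\sqrt{1-4\rho}\,\|\mathcal H\|_F.$$

As in Section A.2, define $P$ from $\mathcal T$ and $Q'$ from $\mathcal T'$. Then $(I-P)D\hat HD^{\mathsf T}(I-Q')=0$. Multiplying by $J$ on the left and $J^{\mathsf T}$ on the right gives

$$(\Pi-JPD)\,\hat H\,(\Pi-D^{\mathsf T}Q'J^{\mathsf T})=0.$$

Both correction terms have spectral norm at most $h\omega/2$. Hence

$$\|\Pi_1\Pi_2\mathcal H\|_F\le\left(h\omega+\tfrac14h^2\omega^2\right)\|\mathcal H\|_F\le\tfrac9{16}\sqrt{1-4\rho}\,\|\mathcal H\|_F.$$

The two bounds force $\mathcal H=0$.

**(b)** Take $\mathcal T$ from (16). Choose $z\in\{0,1\}$ so that $\mathcal T$ has a nonzero entry with $i+j+z$ odd, and put

$$\mathcal T'(i,j,t)=\exp\!\big(\eta(-1)^i-\eta(-1)^{j+z}\big)\,\mathcal T(i,j,t).$$

This rescales rows and columns, so it preserves the t-SVD rank. By Lemma 3, $\mathcal T'$ belongs to the class for small $\eta>0$.

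The difference $\mathcal T'-\mathcal T$ is nonzero and is supported on $h/2$ residue classes of $i+j$ modulo $h$. Each class meets every row and column of every window once. Since $h/2\le2s$, we can split these classes into two groups of at most $s$ classes each. This writes $\mathcal T'-\mathcal T=\mathcal E-\mathcal E'$, with $\mathcal E$ and $\mathcal E'$ both $(\rho,h)$-sparse. Thus $\mathcal T+\mathcal E=\mathcal T'+\mathcal E'$. ∎

## References

[1] H. Wang, J. Peng, W. Qin, J. Wang and D. Meng, "Guaranteed tensor recovery fused low-rankness and smoothness," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 45, 2023. arXiv:2302.02155.

[2] E. J. Candès, X. Li, Y. Ma and J. Wright, "Robust principal component analysis?" *J. ACM*, vol. 58, 2011.

[3] C. Lu, J. Feng, Y. Chen, W. Liu, Z. Lin and S. Yan, "Tensor robust principal component analysis with a new tensor nuclear norm," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 42, 2020.

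[4] V. Chandrasekaran, S. Sanghavi, P. A. Parrilo and A. S. Willsky, "Rank-sparsity incoherence for matrix decomposition," *SIAM J. Optim.*, vol. 21, 2011.

[5] D. Hsu, S. M. Kakade and T. Zhang, "Robust matrix decomposition with sparse corruptions," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[6] B. Shen, Y. Zhang and Z. Kong, "Robust tensor principal component analysis: Exact recovery via deterministic model," arXiv:2008.02211.

[7] L. Feng, C. Zhu, Y. Liu, S. Ravishankar and L. Huang, "Learnable scaled gradient descent for guaranteed robust tensor PCA," arXiv:2501.04565.

[8] J. Peng, Y. Wang, H. Zhang, J. Wang and D. Meng, "Exact decomposition of joint low rankness and local smoothness plus sparse matrices," arXiv:2201.12592.

[9] J. Peng, Y. Luo, X. Cao, S. Xu and D. Meng, "Beyond low-rankness: Guaranteed matrix recovery via modified nuclear norm," arXiv:2507.18327.

[10] W. Zhou, F. Zhang, W. Qin and J. Huang, "Robust tensor completion via reflective convolution nuclear norm minimization," arXiv:2610.04979.

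[11] B. Karmakar and R. Behera, "Robust low-rank tensor completion based on M-product with weighted correlated total variation and sparse regularization," arXiv:2604.13525.

[12] S. Oymak, A. Jalali, M. Fazel, Y. C. Eldar and B. Hassibi, "Simultaneously structured models with application to sparse and low-rank matrices," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[13] D. L. Donoho and B. F. Logan, "Signal recovery and the large sieve," *SIAM J. Appl. Math.*, vol. 52, 1992.

[14] W. Terbeck and P. L. Davies, "Interactions and outliers in the two-way analysis of variance," *Ann. Statist.*, vol. 26, 1998.

[15] W. Qin, H. Wang, F. Zhang, J. Wang, X. Luo and T. Huang, "Low-rank high-order tensor completion with applications in visual data," *IEEE Trans. Image Process.*, vol. 31, 2022.

[16] G. A. Watson, "Characterization of the subdifferential of some matrix norms," *Linear Algebra Appl.*, vol. 170, 1992.

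[17] J. Spencer, "Six standard deviations suffice," *Trans. Amer. Math. Soc.*, vol. 289, 1985.
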